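\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[parfill]{parskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\im}{\mathrm i}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\RE}{\operatorname{RE}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Raster Grid Pathology, Solvable Groups and a Stable Cure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blind ptychography recovers an object and its illuminating probe from the Fourier intensities of overlapping exposures. On a fixed pixel grid, irregular scans are known to remove the periodic ambiguity of the raster scan. We ask whether a small residual forces a small error when the resolution is not limited, and show that the answer is decided by a group. The setting is the continuum, with a square aperture, a nonvanishing $C^2$ probe and object, and finitely many exposures in which the object is moved by affine maps.

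If these maps generate a solvable group, as translations, rotations and magnifications always do, then there are estimates with arbitrarily small residual and relative error above $70\%$. Suppose instead that the group is not solvable, the scan meets explicit overlap conditions, the object satisfies one explicit inequality and the probe has a generic amount of astigmatism. Then the $L^2$ error, modulo constant factors, is at most a constant times the residual. The only prior on the estimate is a two-sided bound on the modulus of the object. In particular, a raster scan with more than $50\%$ overlap is stabilized by two additional, slightly tilted exposures, and never by one. Under the same conditions on overlap, object and probe we find all exact ambiguities for any group. This yields uniqueness for Fermat spiral and concentric circle scans at $60\%$ overlap.
\end{abstract}
\maketitle

\section{Introduction}

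In ptychography an object is moved through a localized coherent beam, the probe, and a diffraction pattern is recorded in each position. In practice the probe is unknown and has to be reconstructed along with the object. If the positions form a lattice, any periodic factor can be passed from the probe to the object without changing the data. This is the raster grid pathology \cite{Th}. It is the reason for the use of perturbed grids, concentric circles \cite{Di} and Fermat spirals \cite{Hu}.

Fannjiang \cite{F} classified the ambiguities of the raster scan on a pixel grid. He proved that suitable perturbations of the positions remove all but the inherent ones, assuming that each exit wave is known up to a constant phase, and asked about circles and spirals. Fannjiang and Chen \cite{FC} justified that assumption for random probes whose phase is roughly known in advance, and treated a larger class of scans. Generic uniqueness for equally spaced shifts in one dimension is proved in \cite{BEE,BCE}.

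These are uniqueness theorems in finite dimension. As explained in \cite{FC}, their purpose is to guarantee that an estimate which fits the data is close to the truth. But the pixel size is chosen by the person doing the reconstruction, and uniqueness on each grid says nothing about what happens when the grid is refined. We therefore pose the question in the continuum: for which finite scans does a small residual force a small error?

Let $M=(-1,1)^2$ be the aperture. A \emph{scan} is a finite list of invertible affine maps of the plane,
\[
\gamma_j(x)=A_jx+t_j,\qquad j=0,\dots,N-1,\qquad \gamma_0=\mathrm{id},
\]
called \emph{poses}. In exposure $j$ the ray through $x\in M$ meets the object at $\gamma_j(x)$. Ordinary scans have $A_j=I$. Other matrices arise when a thin object is rotated or tilted. Let $\Omega=\bigcup_j\gamma_jM$, and let $\Gamma$ be the group generated by the poses.

Throughout, the true probe $\mu$ and object $f$ are complex $C^2$ functions without zeros on neighborhoods of $\overline M$ and $\overline\Omega$, respectively. The \emph{exit waves} and their transforms are
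\[
\psi_j=\mu\cdot(f\circ\gamma_j)\ \text{ on }M,\qquad \widehat\psi_j(\xi)=\int_M\psi_j(x)e^{-\im\xi\cdot x}dx,
\]
and the data are the functions $|\widehat\psi_j|$ on $\R^2$. A \emph{$K$-estimate} is a pair $(\nu,g)$ with $\nu\in L^2(M)$ and $g$ measurable on $\Omega$, $K^{-1}\le|g|\le K$. No smoothness is required, so estimates on every pixel grid are included. The residual is
\[
\Res(\nu,g)=\max_j\big\|\,|(\nu\cdot g\circ\gamma_j)^\wedge|-|\widehat\psi_j|\,\big\|_{L^2(\R^2)}.
\]
For ordinary scans a constant factor and an affine phase can never be determined. As in \cite{F} we discount them in the relative error
\[
\RE(g)=\inf_{c\in\C,\ w\in\R^2}\|f-ce^{\im w\cdot x}g\|_{L^2(\Omega)}\big/\|f\|_{L^2(\Omega)}.
\]

\subsection{Our contribution}
First, if $\Gamma$ is solvable, then for every probe and object there are estimates with $\Res\to0$ and $\liminf\RE\ge1/\sqrt2$ (Theorem \ref{thm:no}). Thus no finite scan by translations is stable, however irregular it is and however large its overlap. Adding rotations does not help.

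Second, solvability is the only obstruction for scans that satisfy the overlap conditions of Section \ref{sec:scan}. Assume that $f$ satisfies the inequality \eqref{hex}, and that $\mu=\mu_0e^{\im sx_1x_2}$ with $\mu_0$ arbitrary and the astigmatism $s$ outside a countable set. If $\Gamma$ is not solvable, then every $K$-estimate satisfies
\begin{equation}\label{lip}
\inf_{c\ne0,\ |\lambda|=1}\Big(\|g-cf\|_{L^2(\Omega)}+\|\nu-\lambda c^{-1}\mu\|_{L^2(M)}\Big)\le C\Res(\nu,g)
\end{equation}
(Theorem \ref{thm:main}). This is a global bound from intensity data, with no constraint on the probe estimate. For instance, it holds for a raster scan with more than $50\%$ overlap once two slightly tilted exposures are added. Five diffraction patterns can suffice.

Third, under the same assumptions on overlap, object and probe, the exact ambiguities for any $\Gamma$ are the eigenfunctions of $\Gamma$. For translations this means that uniqueness holds precisely when the shifts generate a dense subgroup of the plane. This settles the question of \cite{F} on circles and spirals in the present model: at $60\%$ overlap they give uniqueness, but not stability (Corollary \ref{cor:trans}).

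We know of no earlier error bound for the blind problem that is uniform in the resolution. The $L^2$ stability results \cite{GR,Be} concern a known window and a continuum of shifts. Phase retrieval in infinite dimension is never uniformly stable \cite{CCD,AG}, and the constant in \eqref{lip} does depend on $\mu$ and $f$.

Two of our tools come from ergodic theory. Amenable groups have almost invariant sets \cite{Sch}, and we produce them by a Gaussian construction in the manner of Connes and Weiss \cite{CW}. Conversely, an almost invariant function yields an almost invariant measure on the projective line. This is the classical route to the relative property (T) of $SL_2(\Z)\ltimes\Z^2$, see \cite{Ma,Bu}; for local spectral gaps, including one for the group of area preserving affine maps, see \cite{BIS,GMP}. Here the matrices preserve no lattice, and the only relations available are those of the prescribed overlaps, each with an unknown phase. On the side of phase retrieval, the role of irreducibility goes back to \cite{Ha,SH}. See \cite{Kl} for uniqueness in the continuum and \cite{Ba} for the effect of hard edges on conditioning.

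Section \ref{sec:scan} gives the overlap conditions and examples, and Section \ref{sec:no} treats solvable groups. Section \ref{sec:exit} shows that one pattern determines an exit wave stably up to phase and twin image. Section \ref{sec:split} separates the probe from the object. Section \ref{sec:cure} removes the twin images and proves the main theorem. We conclude in Section \ref{sec:con}.

\section{Affine scans}\label{sec:scan}

For two exposures $j\neq k$ define the relative pose and the overlap by
\[
\gamma_{jk}=\gamma_k^{-1}\gamma_j,\qquad U_{jk}=M\cap\gamma_{jk}^{-1}M .
\]
The point $x\in U_{jk}$ in exposure $j$ and the point $\gamma_{jk}x$ in exposure $k$ see the same point of the object.

\subsection{Overlap conditions}
The first two conditions are as follows.
\begin{itemize}
\item[(O1)] $\Omega$ is connected.
\item[(O2)] $\gamma_1,\gamma_2$ are translations by a basis $v_1,v_2$ of a lattice $\Lambda$, and the blocks $M$, $M+v_1$, $M+v_2$ have a common point. For every $x$, the set $(x+\Lambda)\cap M$ is nonempty and connected by the \emph{steps} $\pm v_1,\pm v_2,\pm(v_1-v_2)$.
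\end{itemize}
Call a set $O$ \emph{full} if $O+\Lambda=\R^2$. Call the pair $(j,k)$ \emph{wide} if $U_{jk}$ is full and, unless $\gamma_{jk}$ is a translation, the two sets $\gamma_{jk}\big(U_{jk}\cap(U_{jk}-v_i)\big)$, $i=1,2$, are full as well. The \emph{core} consists of the exposures $0,1,2$ and all those joined to them by a chain of wide pairs, taken in either order.
\begin{itemize}
\item[(O3)] Every pose lies in the closure of the group generated by the poses of the core.
\end{itemize}
A scan satisfying (O1)--(O3) is \emph{well overlapped}. Its core is then a well overlapped scan too.

\begin{lemma}\label{lem:cell}
Suppose the triangle $0,v_1,v_2$ has no obtuse angle and has sides shorter than $1$. Then {\rm(O2)} holds, and any two translations at distance at most $0.8$ form a wide pair.
\end{lemma}
\begin{proof}
The triangle is a Delaunay triangle of $\Lambda$. Hence the Voronoi cell of $0$ is cut out by the six steps, and its radius is the circumradius, which is less than $1/\sqrt3$. Also, the points of least norm in a coset of $\Lambda$ are connected by steps. So every disc of radius $0.6$ is full. This proves the second claim and shows that $M$ is full.

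It remains to show that if $x\in M$ is not of least norm in its coset, some step lowers its norm within $M$. For $|x|<1$ this follows from the description of the Voronoi cell. Let $|x|\ge1$. By the symmetry of $M$ we may assume that $x$ has argument $\vartheta\in[0,\pi/4]$. The angles between consecutive steps are those of the triangle, so some step $v$ makes an angle of at most $\pi/4$ with $x$. Then $|x-v|<|x|$. The first coordinate of $x-v$ lies in $(-1,1)$. The second exceeds $-1$ and is less than $\tan\vartheta+\tan(\pi/4-\vartheta)\le1$.
\end{proof}

\subsection{Examples}
A step of length $d$ corresponds to the overlap ratio $1-d/2$.

\begin{ex}\label{ex:raster}
The raster scan $\tau(k,l)$, $0\le k,l<q$, with $q\ge2$ and $0<\tau<2$, is well overlapped. Here $\Gamma=\Lambda=\tau\Z^2$.
\end{ex}

\begin{ex}\label{ex:spiral}
A scan by translations with $\Omega$ connected is well overlapped, with $\Gamma$ dense in $\R^2$, if it contains either of the following patterns.

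(a) \emph{The center and first ring of a concentric circle scan:} $0$ and $d\zeta^k$, where $\zeta=e^{2\pi\im/5}$ and $0<d\le0.8$. This is an overlap of at least $60\%$. Lemma \ref{lem:cell} applies to $0,d,d\zeta$, so all six positions are in the core. They generate $d\Z[\zeta]$, which is dense because $\zeta+\zeta^{-1}$ is a real irrational number.

(b) \emph{The first four points of the Fermat spiral} $p_n=a\sqrt n\,e^{\im n\phi}$, where $\phi=\pi(3-\sqrt5)$ and $0<a\le1/2$. In terms of the mean spacing $a\sqrt\pi$ this allows an overlap of $56\%$. The triangle $p_0,p_1,p_3$ has largest angle about $85^\circ$ and longest side less than $1.93a$, and $|p_2|<0.8$. So all four positions are in the core. If they generated a non-dense group, there would be $w\ne0$ with $m_n=w\cdot p_n\in\Z$ for $n=1,2,3$. The linear relation between $p_1,p_2,p_3$ gives
\[
\sqrt6\,m_1-2\sqrt3\,m_2\cos\phi+\sqrt2\,m_3=0 .
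\]
By the Gelfond--Schneider theorem $e^{\im\phi}=(-1)^{3-\sqrt5}$ is transcendental. Hence all $m_n$ vanish and $w=0$, a contradiction.
\end{ex}

The group $\Gamma$ is solvable if and only if the group generated by the $A_j$ is. This is the case when the $A_j$ are similarities, when they commute, and when only one of them differs from $I$. Here is a scan of the other kind.

\begin{ex}\label{ex:tilt}
Tilting a thin object by the angle $\alpha$ about the axis perpendicular to a unit vector $n\in\R^2$ gives the pose
\[
T_nx=x+(\sec\alpha-1)(n\cdot x)n .
\]
Fix $\alpha>0$ and three pairwise non-parallel unit vectors $n_0,n_1,n_2$. The angle of incidence is the same in all three orientations. Choose coordinates on the object in which $T_{n_0}$ becomes the identity. Take a raster scan with $\tau<1$, or just its positions $0,(\tau,0),(0,\tau)$, and add the two poses $B_i=T_{n_0}^{-1}T_{n_i}$, $i=1,2$.

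For small $\alpha$ this scan is well overlapped. Indeed $M\cap(M-v_1)$ and $M\cap(M-v_2)$ contain closed axis-parallel squares of side $\tau$, and $B_i\to I$ as $\alpha\to0$. So each new exposure forms a wide pair with exposure $0$.

The group is not solvable. Otherwise it would be amenable, and $B_1,B_2$ would preserve a probability measure on the projective line $\PP^1$. Each $B_i$ differs from $I$, has determinant $1$ and is similar to a positive definite matrix. Its invariant measures are therefore carried by its two eigenlines. So $B_1,B_2$ would have a common eigenvector $y$, and the three points $T_{n_i}y$ would be collinear. But they are distinct points of the circle whose diameter joins $y$ to $y\sec\alpha$.
\end{ex}

\section{Persistence of the pathology}\label{sec:no}

The following result needs no overlap condition.

\begin{thm}\label{thm:no}
If $\Gamma$ is solvable, there are measurable functions $h_n:\Omega\to\{\pm1\}$ with
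\[
\Res(h_n\mu,h_nf)\to0,\qquad \liminf_n\RE(h_nf)\ge1/\sqrt2 .
\]
\end{thm}

\begin{rmk}\label{rmk:scale}
These artifacts have ever finer structure. For translations one can also use the fringes $h=\exp(\im\cos\xi\cdot x)$. The pigeonhole principle gives $1\le|\xi|\le R$ with $\Res(\mu/h,hf)=O(R^{-2/(N-1)})$. This decay is slow for large $N$, which is consistent with the success of irregular scans at moderate resolution.
\end{rmk}

\begin{proof}
Solvable groups are amenable. So for $\epsilon\in(0,1)$ there is a finite nonempty $\Phi\subset\Gamma$ with $|\Phi\gamma_j\cap\Phi|\ge(1-\epsilon)|\Phi|$ for all $j$. Let $W$ be a random function on $\R^2$ that takes independent standard Gaussian values on the squares of a grid of mesh $\eta$. Put
\[
X(x)=\sum_{\gamma\in\Phi}W(\gamma x),\qquad h=\operatorname{sgn}X .
\]
Two distinct affine maps agree only on a null set. Hence for almost every $x$ and all small $\eta$, the points $\gamma x$, $\gamma\in\Phi\cup\Phi\gamma_j$, lie in distinct squares. Then $X(x)$ and $X(\gamma_jx)$ have correlation at least $1-\epsilon$, and their signs differ with probability at most $\pi^{-1}\arccos(1-\epsilon)$. Likewise, for almost every $(x,y)$ and all small $\eta$, $h(x)$ and $h(y)$ are independent with mean zero. By dominated convergence,
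\[
\limsup_{\eta\to0}\mathbb E\big|\{x\in M:h(\gamma_jx)\ne h(x)\}\big|\le\frac4\pi\arccos(1-\epsilon),\qquad
\lim_{\eta\to0}\mathbb E\Big|\int_\Omega hb\Big|^2=0
\]
for each $b\in L^2(\Omega)$. Apply Markov's inequality, with $b$ running over longer and longer initial segments of a dense sequence. We obtain realizations $h_n$ that tend weakly to $0$ in $L^2(\Omega)$ and satisfy $h_n\cdot(h_n\circ\gamma_j)\to1$ in $L^2(M)$. The exit waves of $(h_n\mu,h_nf)$ thus converge to the $\psi_j$, and the residual tends to $0$.

Let $dm=|f|^2dx/\|f\|^2$ and $a_n(w)=\int h_ne^{\im w\cdot x}dm$. Then $\RE(h_nf)^2=1-\sup_w|a_n(w)|^2$. If $w_n$ is bounded, $a_n(w_n)\to0$ by weak convergence. If $w_n\to\infty$, the functions $e^{\pm\im w_n\cdot x}$ are asymptotically orthonormal in $L^2(m)$. As $h_n$ is real, $|a_n(w_n)|=|a_n(-w_n)|$, so Bessel's inequality gives $\limsup|a_n(w_n)|^2\le1/2$.
\end{proof}

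\section{Stability of a single exit wave}\label{sec:exit}

The \emph{twin} of $\psi\in L^2(M)$ is $\psi^*(x)=\overline{\psi(-x)}$. If $F=\widehat\psi$, the twin has transform $F^\#(z)=\overline{F(\bar z)}$, and hence the same diffraction pattern. Call a nonvanishing $\psi\in C^2(\overline M)$ \emph{regular} if
\begin{itemize}
\item[(R1)] $\psi(1,1)\psi(-1,-1)\ne\psi(1,-1)\psi(-1,1)$;
\item[(R2)] $\psi^*/\psi$ takes different values at any two adjacent corners of $M$;
\item[(R3)] the one-dimensional Fourier transforms of the restrictions of $\psi$ to two opposite edges have no common zero in $\C$.
\end{itemize}

\begin{rmk}\label{rmk:astig}
For every nonvanishing $\psi\in C^2(\overline M)$, the function $\psi e^{\im sx_1x_2}$ is regular for all but countably many $s\in\R$. Indeed the ratios of the quantities compared in (R1) and (R2) are multiplied by $e^{\pm4\im s}$, and the two discrete zero sets in (R3) are shifted by $s$ and $-s$.
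\end{rmk}

\begin{thm}\label{thm:exit}
If $\psi$ is regular, there is a constant $C$ such that for all $\psi'\in L^2(M)$
\[
\min_{|\lambda|=1}\min\big\{\|\psi'-\lambda\psi\|_2,\ \|\psi'-\lambda\psi^*\|_2\big\}\le C\big\|\,|\widehat{\psi'}|-|\widehat\psi|\,\big\|_2 .
\]
\end{thm}

The idea is that the waves diffracted by the corners and edges act as a reference at high frequency. In the rest of this section $\psi$ is regular and $F=\widehat\psi$. Statements made for the first variable also hold for the second.

\subsection{Edge and corner waves}
For $J\subset\{1,2\}$ let $E_J(z)$ be obtained from the integral defining $F(z)$ by replacing $\int_{-1}^1(\cdot)\,dx_i$ with $\im[\,\cdot\,]_{x_i=-1}^{x_i=1}$ for each $i\in J$. Writing $\psi_\pm=\psi(\pm1,\cdot)$, we have $E_\emptyset=F$ and
\[
E_{\{1\}}=\im\big(e^{-\im z_1}\widehat\psi_+(z_2)-e^{\im z_1}\widehat\psi_-(z_2)\big),\qquad
E_{\{1,2\}}=-\sum_{k\in\{\pm1\}^2}k_1k_2\psi(k)e^{-\im z\cdot k}.
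\]
The same construction applied to $\psi^*$ gives $E_J^\#$. By (R2), $E_J^\#$ is not a multiple of $E_J$.

A \emph{$J$-sequence} is a sequence $\omega^n\in2\pi\Z^2$ with $|\omega_i^n|\to\infty$ for $i\in J$ and $\omega^n_i=0$ otherwise. Every unbounded sequence in $\R^2$ has a subsequence at bounded distance from a $J$-sequence with $J\ne\emptyset$. Integration by parts and the Riemann--Lebesgue lemma give three facts.
\begin{itemize}
\item[(A1)] For a $J$-sequence, $F_n:=\big(\prod_{i\in J}\omega_i^n\big)F(\omega^n+\cdot)\to E_J$ locally uniformly on $\C^2$.
\item[(A2)] If $1\notin J$ and $z_2$ is fixed, $z_1E_J=E_{J\cup\{1\}}+o(e^{|\Im z_1|})$ as $|z_1|\to\infty$.
\item[(A3)] There is $C_0$ such that $F(z)\ne0$ when $|\Im z_1|\ge C_0$ and $|\Im z_2|\ge C_0$.
\end{itemize}
For (A3), note that with $y=\Im z$ we have $z_1z_2F=E_{\{1,2\}}+O\big(e^{|y_1|+|y_2|}(|y_1|^{-1}+|y_2|^{-1})\big)$, and one corner term dominates.

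\begin{lemma}\label{lem:irr}
For every $J$ the zero set $Z(E_J)\subset\C^2$ is irreducible, and $\nabla E_J$ does not vanish identically on it.
\end{lemma}
\begin{proof}
Let $1\in J$. Then $E_J=e^{-\im z_1}L_+(z_2)-e^{\im z_1}L_-(z_2)$, where the entire functions $L_\pm$ have no common zero, by (R1) or (R3). Moreover $L_-$ has a simple zero. This is clear for $J=\{1,2\}$. For $J=\{1\}$ it follows from Hurwitz's theorem, since $2\pi n\,\widehat\psi_-(2\pi n+z)$ converges to a function $ae^{\im z}+be^{-\im z}$ with $ab\neq0$. Thus $Z(E_J)$ is the covering $e^{2\im z_1}=L_+/L_-$ of the connected set $\{L_+L_-\ne0\}$, and $\partial_1E_J\ne0$ on it. A loop around the simple zero shifts $z_1$ by $\pm\pi$, so the covering is connected. This proves the lemma for $J\ne\emptyset$.

We turn to $F$. By (A1) and Hurwitz's theorem there is $\rho_0$ such that the complex ball $B(\xi,\rho_0)$ contains a zero of $F$ for all large $\xi\in\R^2$. We claim that for fixed $\rho\ge\rho_0$ and all large $\xi\in\R^2$, the zeros in $B(\xi,\rho)$ satisfy $\nabla F\ne0$ and lie in a single irreducible component.

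To see this, take a $J$-sequence with $J\neq\emptyset$, and zeros $p_n,p_n'$ of $F_n$ in a bounded set. Along a subsequence they converge to points of $Z(E_J)$, which we join by a path in $Z(E_J)$. Since $\nabla E_J\ne0$ on this path, the implicit function theorem shows that for large $n$ the points $p_n,p_n'$ are joined by a path in $Z(F_n)$ along which $\nabla F_n\neq0$. This proves the claim. The exterior of a disc in $\R^2$ is connected, so the component in the claim depends on neither $\xi$ nor $\rho$.

Suppose $V$ is another component. Then $V\cap\{|\Im z|\le\rho\}$ is compact for every $\rho$. In particular $V$ is not a line $z_2=\mathrm{const}$. Suppose that $V_+=V\cap\{\Im z_2>C_0\}$ is nonempty. By (A3), $|\Im z_1|<C_0$ on $V_+$. So $z_2$ is a proper and open map from $V_+$ to the half plane $\{\Im z_2>C_0\}$, and is therefore onto. Then $V\cap\{\Im z_2=C_0+1\}$ is unbounded with bounded imaginary part, a contradiction. The same argument applies to the other sign and the other variable. So $\Im z$ is bounded on $V$ and $V$ is compact, which is impossible for a curve in $\C^2$.
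\end{proof}

Put
\[
\|G\|_J^2=\int_{\R^2}|G(\zeta)|^2\prod_{i\in J}(1+\zeta_i^2)^{-1}d\zeta ,
\]
and let $\cB_J$ be the Hilbert space of Fourier transforms $G$ of distributions supported in $\overline M$ with $\|G\|_J<\infty$. It contains $E_J$. Each such $G$ is reproduced by convolution with the transform of a fixed smooth cutoff. Hence weak convergence in $\cB_J$ implies locally uniform convergence. The same holds with any compact set in place of $\overline M$.

\begin{lemma}\label{lem:rigid}
Let $E=E_J$. Suppose that $F_n\to E$ and $G_n\to G\in\cB_J$ pointwise on $\R^2$, that the real numbers $t_n$ tend to $t\in[-\infty,\infty]$, and that $|t_nF_n+G_n|-|t_nF_n|\to0$ almost everywhere. If $t$ is finite, then $tE+G$ is a unimodular multiple of $tE$ or $tE^\#$. If $t$ is infinite, then $G\in\im\R E$.
\end{lemma}
\begin{proof}
We first show that any $Y\in\cB_J$ vanishing on $Z(E)$ is a constant multiple of $E$. By Lemma \ref{lem:irr}, $Y/E$ is entire. For almost every real $\zeta_2$, the slice $y=Y(\cdot,\zeta_2)$ has exponential type at most $1$ and finite weighted norm. If $1\notin J$, the Paley--Wiener theorem and the Riemann--Lebesgue lemma give $y(z)=o(e^{|\Im z|})$. If $1\in J$, they apply to $(y(z)-y(0))/z$ and give $y(z)=o(|z|e^{|\Im z|})$. By (A2), in both cases
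\[
\frac YE(z,\zeta_2)=\frac{o(|z|e^{|\Im z|})}{ae^{\im z}+be^{-\im z}+o(e^{|\Im z|})},
\]
where $ab\ne0$ for $\zeta_2$ outside a discrete set. This is $o(|z|)$ on large circles that stay a fixed distance away from the zeros of $ae^{\im z}+be^{-\im z}$. By Cauchy's estimates it is constant in $z$. So $\partial_1(Y/E)=0$ identically, and likewise $\partial_2(Y/E)=0$. In particular $E^\#$ does not vanish identically on $Z(E)$.

If $t$ is finite, then $Y=tE+G$ satisfies $YY^\#=t^2EE^\#$ on $\R^2$, hence on $\C^2$. By irreducibility $Y$ or $Y^\#$ vanishes on $Z(E)$, and the claim follows. If $t$ is infinite, then $\Re(\overline EG)=0$ on $\R^2$, that is, $GE^\#=-G^\#E$. So $G$ vanishes on $Z(E)$, and $G=cE$ with $\Re c=0$.
\end{proof}

\subsection{High frequencies}
For $J\ne\emptyset$ we construct an operator $S_J$ that annihilates $E_J$ and $E_J^\#$ but has a left inverse on $L^2(M)$. Functions on $M$ are extended by zero. Let $\theta_{\pm}(t)=(1\pm\sin(\pi t/2))/2$.

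For a corner $k$ put $\theta_k(x)=\theta_{k_1}(x_1)\theta_{k_2}(x_2)$. By (R2), the span of the two vectors $(k_1k_2\psi(k))_k$ and $(k_1k_2\psi^*(k))_k$ in $\C^4$ contains no coordinate vector. So it is annihilated by a linear form whose coefficients $\ell_k$ are all nonzero. Define
\[
S_{\{1,2\}}\varphi=\sum_k\ell_k\,(\theta_k\varphi)(\cdot+k).
\]
The four terms are supported in different quadrants and $\sum_k\theta_k=1$. Hence for $\varphi\in L^2(M)$
\begin{equation}\label{inv12}
\varphi=\sum_k\ell_k^{-1}\mathbf 1_M\,(S_{\{1,2\}}\varphi)(\cdot-k).
\end{equation}

By (R2), the restrictions of $\psi$ and $\psi^*$ to any edge are linearly independent. So there is an invertible operator $P$ on $L^2(-1,1)$, equal to the identity plus an operator of finite rank, with $P\psi(-1,\cdot)=\psi(1,\cdot)$ and $P\psi^*(-1,\cdot)=\psi^*(1,\cdot)$. Extend it by the identity outside $(-1,1)$. With $P$ acting in $x_2$, $\theta_\pm=\theta_\pm(x_1)$ and $e_1=(1,0)$, define
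\[
S_{\{1\}}\varphi=(\theta_+\varphi)(\cdot+e_1)+P(\theta_-\varphi)(\cdot-e_1).
\]
Then
\begin{equation}\label{inv1}
\varphi=\mathbf 1_M\,(S_{\{1\}}\varphi)(\cdot-e_1)+P^{-1}\mathbf 1_M\,(S_{\{1\}}\varphi)(\cdot+e_1).
\end{equation}
Define $S_{\{2\}}$ symmetrically. On the Fourier side, $S_J$ becomes an operator $\widehat S_J$ on $\cB_J$. It is bounded for $\|\cdot\|_J$, it commutes with translation by $2\pi$ in the variables of $J$, and by construction $\widehat S_JE_J=\widehat S_JE_J^\#=0$.

\begin{lemma}\label{lem:local}
Let $J\ne\emptyset$ and $\eta,\rho>0$. There are $R$ and $C$ such that for every $\varphi\in L^2(M)$, with $G=\widehat\varphi$ and $r=|F+G|-|F|$,
\[
|\widehat S_JG(\xi)|\le\eta\|G(\xi+\cdot)\|_J+C\|r(\xi+\cdot)\|_J
\]
whenever $|\xi_i|\ge R$ for $i\in J$ and $|\xi_i|\le\rho$ for $i\notin J$.
\end{lemma}
\begin{proof}
Otherwise there are $G_n,r_n,\xi^n$ that violate the inequality with $R=C=n$. We may write $\xi^n=\omega^n+\zeta^n$ with $\omega^n$ a $J$-sequence and $\zeta^n$ bounded. Let $m_n=\|G_n(\xi^n+\cdot)\|_J$, which is positive. Along a subsequence, $\widetilde G_n=G_n(\omega^n+\cdot)/m_n$ converges weakly in $\cB_J$ to some $G$. Then $\widetilde G_n\to G$ and $\widehat S_J\widetilde G_n\to\widehat S_JG$ locally uniformly, and
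\begin{equation}\label{viol}
|\widehat S_J\widetilde G_n(\zeta^n)|>\eta+n\|r_n(\xi^n+\cdot)\|_J/m_n .
\end{equation}
The left side is bounded, so $r_n(\omega^n+\cdot)/m_n\to0$ almost everywhere along a subsequence. This function equals $|t_nF_n+\widetilde G_n|-|t_nF_n|$, with $F_n$ as in (A1) and $t_n$ real. We may assume that $t_n$ converges in $[-\infty,\infty]$. By Lemma \ref{lem:rigid}, $G$ lies in the span of $E_J$ and $E_J^\#$. So $\widehat S_JG=0$, which contradicts \eqref{viol}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exit}]
Suppose the theorem fails. Then there are $\psi_n'$ at distance $d_n>0$ from the set $\Sigma=\{\lambda\psi,\lambda\psi^*:|\lambda|=1\}$ such that $r_n=|\widehat{\psi_n'}|-|F|$ has norm $o(d_n)$. After taking twins and changing phases, we may assume that $\psi$ is a nearest point of $\Sigma$. Then $\varphi_n=(\psi_n'-\psi)/d_n$ has norm $1$, and $\Im\langle\varphi_n,\psi\rangle=0$. We show that $(\varphi_n)$ is precompact.

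Let $\Pi_R^i$ be the projection onto the frequencies $|\xi_i|\ge R$. Call a bounded sequence $(u_n)$ in $L^2(\R^2)$ \emph{$J$-tight} if
\[
\lim_{R\to\infty}\limsup_n\Big\|\prod_{i\in J}\Pi_R^iu_n\Big\|_2=0 .
\]
This property is preserved by sums. It is also preserved by any bounded operator $T$ acting in a single variable $x_i$ such that $\|\Pi^i_{R'}T(1-\Pi^i_R)\|\to0$ as $R'\to\infty$, for each $R$. Translations and modulations are of this kind. So are multiplication by $\mathbf 1_{(-1,1)}$ and operators of finite rank, since for them $T(1-\Pi_R^i)$ is compact on $L^2(\R)$. Thus the operators $S_J$ and the left inverses in \eqref{inv12} and \eqref{inv1} preserve each kind of tightness.

Apply Lemma \ref{lem:local} with $J=\{1,2\}$ to $d_n\varphi_n$, and take the $L^2$ norm in $\xi$. This gives
\[
\|\widehat S_J\widehat\varphi_n\|_{L^2(|\xi_1|,|\xi_2|\ge R)}\le\pi\eta\|\widehat\varphi_n\|_2+\pi C\|r_n\|_2/d_n .
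\]
Since $\eta$ is arbitrary, $S_{\{1,2\}}\varphi_n$ is $\{1,2\}$-tight. By \eqref{inv12} so is $\varphi_n$, and hence so is $S_{\{1\}}\varphi_n$. In the same way, the lemma with $J=\{1\}$ gives, for each $\rho$,
\[
\lim_{R\to\infty}\limsup_n\|\widehat S_{\{1\}}\widehat\varphi_n\|_{L^2(|\xi_1|\ge R,\ |\xi_2|\le\rho)}=0 .
\]
Together these show that $S_{\{1\}}\varphi_n$ is $\{1\}$-tight. By \eqref{inv1} so is $\varphi_n$, and by symmetry $\varphi_n$ is $\{2\}$-tight. As the $\varphi_n$ are supported in $\overline M$, they form a precompact sequence.

Pass to a subsequence with $\varphi_n\to\varphi$, $\|\varphi\|_2=1$, $1/d_n\to t\in[0,\infty]$ and $r_n/d_n\to0$ almost everywhere. Apply Lemma \ref{lem:rigid} with $J=\emptyset$. If $t=0$, it gives $\varphi=0$. If $t=\infty$, it gives $\varphi\in\im\R\psi$, and again $\varphi=0$ because $\Im\langle\varphi,\psi\rangle=0$. If $0<t<\infty$, it shows that $\psi_n'$ converges to a point of $\Sigma$, although $d_n\to1/t>0$. Each case is a contradiction.
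\end{proof}

\section{Separating the probe from the object}\label{sec:split}

If an estimate reproduces the exit waves up to block phases, the ratio $h=g/f$ is invariant under the poses up to constant phases. We measure the failure of this invariance by
\[
D(h)=\max_j\min_{|\lambda|=1}\|h\circ\gamma_j-\lambda h\|_{L^2(M)},\qquad h\in L^2(\Omega).
\]
An \emph{eigenfunction} of $\Gamma$ is a measurable function $H$ on $\R^2$ such that $H\circ\gamma$ is a unimodular constant times $H$, for each $\gamma\in\Gamma$.

Let $\mathcal A$ be the set of linear parts of the $\gamma_{jk}$ over all wide pairs in the core. Give $\PP^1$ the angle metric and put
\[
\kappa=\min_m\ \max_{A\in\mathcal A}\ \sup_b\Big|\int(b\circ A^T-b)\,dm\Big|\ \le\ \frac\pi2 .
\]
Here $m$ runs over the probability measures on $\PP^1$, and $b$ over the $1$-Lipschitz functions on $\PP^1$ with $|b|\le\pi/2$.

\begin{thm}\label{thm:gap}
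Let the scan be well overlapped and $h\in L^2(\Omega)$.

{\bf (I).} If $D(h)=0$ and $h\ne0$ almost everywhere, then $h$ is the restriction of an eigenfunction of $\Gamma$.

{\bf (II).} If $\Gamma$ is not solvable, then $\kappa>0$ and
\[
\min_{c\in\C}\|h-c\|_{L^2(\Omega)}\le C\kappa^{-1}D(h).
\]
The constant $C$ depends only on $v_1,v_2,N$, a bound for the $\|A_j^{\pm1}\|$, and a lower bound for the areas of a set of overlaps that connects the scan.
\end{thm}

\begin{proof}
Write $D=D(h)$, and let $\lambda_j$ be the minimizing phases, with $\lambda_0=1$. Comparing the exposures $j$ and $k$ gives
\begin{equation}\label{pair}
\|h\circ\gamma_{jk}-\lambda_j\bar\lambda_kh\|_{L^2(U_{jk})}\le CD .
\end{equation}

\emph{Step 1: reduction to a raster ambiguity.} Choose $\beta\in\R^2$ with $e^{\im\beta\cdot v_i}=\lambda_i$, $i=1,2$, and a measurable fundamental domain $Q\subset M$ for $\Lambda$. Define $H(x+p)=e^{\im\beta\cdot p}h(x)$ for $x\in Q$ and $p\in\Lambda$. By (O2), each point of $M$ is joined to $Q$ by a bounded number of steps within $M$. Summing \eqref{pair} for $j,k\in\{0,1,2\}$ along these paths, we get
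\begin{equation}\label{bloch}
\|h-H\|_{L^2(M)}\le CD .
\end{equation}
Let $\Lambda^\vee=\{\xi:\xi\cdot\Lambda\subset2\pi\Z\}$ and $\Xi=\beta+\Lambda^\vee$. Then
\[
H(x)=\sum_{\xi\in\Xi}c_\xi e^{\im\xi\cdot x}.
\]
For any series with frequencies in $\Xi$, the $L^2$ norm on $M$ is at most a constant times the $\ell^2$ norm of the coefficients. The $L^2$ norm on a full set is at least a constant times that norm.

\emph{Step 2: a wide pair almost permutes the coefficients.} Consider a wide pair of the core, with relative pose $\gamma x=Ax+t$ and overlap $U$. By \eqref{pair} and \eqref{bloch},
\begin{equation}\label{wide}
\|H\circ\gamma-\lambda H\|_{L^2(U)}\le CD
\end{equation}
for some $|\lambda|=1$. Let $\delta_A(\xi)=\dist(A^T\xi,\Xi)$. We claim that
\begin{equation}\label{round}
\sum_{\xi\in\Xi}|c_\xi|^2\delta_A(\xi)^2\le CD^2 .
\end{equation}
This is trivial for $A=I$. Otherwise use \eqref{wide} at $x$ and at $x+v_i$, together with $H(x+v_i)=\lambda_iH(x)$. It follows that $H(\cdot+Av_i)-\lambda_iH$ has norm at most $CD$ on the full set $\gamma(U\cap(U-v_i))$. Its coefficients have modulus $|c_\xi|\,|e^{\im(A^T\xi-\beta)\cdot v_i}-1|$. Summing the squares over $\xi$ and $i=1,2$ gives \eqref{round}.

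Fix $\eta>0$ with $2\eta\le\min(|k|,|A^Tk|)$ for all nonzero $k\in\Lambda^\vee$ and all $A\in\mathcal A$. Let $\Xi_A=\{\xi\in\Xi:\delta_A(\xi)<\eta\}$. For $\xi\in\Xi_A$ let $\xi'$ be the point of $\Xi$ nearest to $A^T\xi$. The map $\xi\mapsto\xi'$ is injective; call its image $\Xi_A'$. We compare $H\circ\gamma$ with
\[
G(x)=\sum_{\xi\in\Xi_A}c_\xi e^{\im\xi\cdot t}e^{\im\xi'\cdot x}.
\]
By \eqref{round}, the terms of $H\circ\gamma$ with $\xi\notin\Xi_A$ contribute at most $CD$ in $L^2(U)$. For the others, expand in multi-indices $a$:
\[
e^{\im A^T\xi\cdot x}-e^{\im\xi'\cdot x}=\sum_{|a|\ge1}\frac{(\im x)^a}{a!}(A^T\xi-\xi')^a\,e^{\im\xi'\cdot x}.
\]
Since $|x^a|\le1$ on $M$, summing first over $\xi$ and using \eqref{round} gives
\[
\|H\circ\gamma-G\|_{L^2(U)}\le CD+CD\sum_{|a|\ge1}\frac{\eta^{|a|-1}}{a!}\le CD .
\]
So $G-\lambda H$, which has frequencies in $\Xi$, has norm at most $CD$ on the full set $U$. Therefore
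\begin{equation}\label{perm}
\sum_{\xi\in\Xi_A}|c_\xi e^{\im\xi\cdot t}-\lambda c_{\xi'}|^2+\sum_{\xi\notin\Xi_A}|c_\xi|^2+\sum_{\xi\notin\Xi_A'}|c_\xi|^2\le CD^2 .
\end{equation}

\emph{Step 3: proof of} (I). If $D=0$, then $h=H$ on $M$, and \eqref{round} and \eqref{perm} show that $H\circ\gamma=\lambda H$ on all of $\R^2$. The invertible affine maps that preserve $H$ up to a unimodular constant form a closed group. It contains the poses of the core, and hence $\Gamma$ by (O3). As $h\circ\gamma_j=\lambda_jH$ on $M$, the function $h$ is a constant multiple of $H$ on each block $\gamma_jM$. The constants agree on overlapping blocks, so $h=H$ on $\Omega$ by (O1).

\emph{Step 4: $\kappa>0$.} If $\kappa=0$, a probability measure on $\PP^1$ is invariant under all $A^T$, $A\in\mathcal A$. By (O3) it is invariant under the transposed linear parts of all elements of $\Gamma$. Furstenberg's lemma \cite[\S3.2]{Zi} says that the stabilizer of such a measure in $PGL_2(\R)$ is compact or preserves a set of one or two points. So the stabilizer is conjugate to a group of orthogonal, triangular or monomial matrices, and is solvable. Translations and scalar matrices generate a solvable group, so $\Gamma$ would be solvable.

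\emph{Step 5: proof of} (II). Let $\rho=\eta/(1+\max_{\mathcal A}\|A\|)$ and $\Xi_+=\{\xi\in\Xi:|\xi|\ge\rho\}$. At most one point $\xi_0\in\Xi$ lies outside $\Xi_+$. It belongs to every $\Xi_A$, with $\xi_0'=\xi_0$. So $\xi\mapsto\xi'$ maps $\Xi_+\cap\Xi_A$ bijectively onto $\Xi_+\cap\Xi_A'$.

Let $S^2=\sum_{\Xi_+}|c_\xi|^2$, and suppose $S>0$. Let $m$ be the probability measure that gives mass $|c_\xi|^2/S^2$ to the direction of each $\xi\in\Xi_+$. Regarding $b$ as a function of nonzero vectors, we have
\begin{align*}
S^2\int(b\circ A^T-b)\,dm={}&\sum_{\Xi_+\cap\Xi_A}|c_\xi|^2\big(b(A^T\xi)-b(\xi')\big)+\sum_{\Xi_+\cap\Xi_A}\big(|c_\xi|^2-|c_{\xi'}|^2\big)b(\xi')\\
&+\sum_{\Xi_+\setminus\Xi_A}|c_\xi|^2b(A^T\xi)-\sum_{\Xi_+\setminus\Xi_A'}|c_\xi|^2b(\xi).
\end{align*}
In the first sum $|b(A^T\xi)-b(\xi')|\le\pi\delta_A(\xi)/(2\rho)$. By the Cauchy--Schwarz inequality, \eqref{round} and \eqref{perm}, each of the four sums is at most $CDS$ in modulus. Hence $\kappa S^2\le CDS$, that is, $S\le CD/\kappa$.

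If $\xi_0$ exists and is nonzero, take for $m$ the unit mass at its direction. This gives $\kappa|\xi_0|\le C\delta_A(\xi_0)$ for some $A\in\mathcal A$, so $|c_{\xi_0}||\xi_0|\le CD/\kappa$ by \eqref{round}. Thus the term $c_{\xi_0}e^{\im\xi_0\cdot x}$ is within $CD/\kappa$ of a constant on $M$. By \eqref{bloch}, in all cases $\|h-c\|_{L^2(M)}\le CD/\kappa$ for some $c$.

It follows that $\|h-\lambda_jc\|_{L^2(\gamma_jM)}\le CD/\kappa$. For overlapping blocks this gives $|\lambda_jc-\lambda_kc|\le CD/\kappa$, and (O1) completes the proof.
\end{proof}

\section{The stable cure}\label{sec:cure}

Some condition on the object is needed: if $f$ is constant, then $(\mu^*,f)$ has the same data as $(\mu,f)$ for every scan. We assume that for at least one $y\in M\cap(M+v_1)\cap(M+v_2)$,
\begin{equation}\label{hex}
f(y+v_1)\,f(y+v_2-v_1)\,f(y-v_2)\ne f(y-v_1)\,f(y+v_1-v_2)\,f(y+v_2).
\end{equation}
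The two sides are the products of $f$ over alternate vertices of a hexagon centered at $y$.

\begin{thm}\label{thm:main}
Let the scan be well overlapped and let $f$ satisfy \eqref{hex}. Let $\mu=\mu_0e^{\im sx_1x_2}$, where $\mu_0$ is any nonvanishing $C^2$ probe. For all but countably many $s\in\R$ the following hold for every $K\ge1$.

{\bf (I).} A $K$-estimate has zero residual if and only if $g=Hf$ and $\nu=\lambda\mu/H$ for some $|\lambda|=1$ and some eigenfunction $H$ of $\Gamma$.

{\bf (II).} If $\Gamma$ is not solvable, then \eqref{lip} holds for all $K$-estimates, with $C$ depending only on the scan, $\mu$, $f$ and $K$.
\end{thm}

\begin{rmk}
Neither $s$ nor $\mu_0$ has to be known. Suppose the amplitudes are measured with an error of $L^2$ norm at most $\epsilon$. Any $K$-estimate that fits them as well as the true pair has residual at most $2\epsilon$. In case (II) its error is thus $O(\epsilon)$, without any smoothness penalty.
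\end{rmk}

We first rule out twin images. Suppose that $u_n$ on $M$ and $h_n$ on $\Omega$ are measurable functions such that, for all $j$,
\begin{equation}\label{limit}
u_n\cdot(h_n\circ\gamma_j)\to\sigma_j:=\lambda_j(\psi_j^*/\psi_j)^{\epsilon_j}\quad\text{almost everywhere on }M,
\end{equation}
with $|\lambda_j|=1$ and $\epsilon_j\in\{0,1\}$.

\begin{lemma}\label{lem:twin}
Under the hypotheses of Theorem \ref{thm:main} there is a countable set of values of $s$ outside which \eqref{limit} implies the following.
\begin{itemize}
\item[(a)] $\epsilon_j=0$ for every $j$ in the core.
\item[(b)] If also $u_n$ converges almost everywhere to an eigenfunction of $\Gamma$ that is nonzero almost everywhere on $M$, then $\epsilon_j=0$ for every $j$.
\end{itemize}
\end{lemma}
\begin{proof}
Dividing two of the relations \eqref{limit} eliminates $h_n$:
\begin{equation}\label{ratio}
\frac{u_n(x)}{u_n(\gamma_{jk}x)}\to w_{jk}(x):=\frac{\sigma_j(x)}{\sigma_k(\gamma_{jk}x)}\quad\text{almost everywhere on }U_{jk}.
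\end{equation}
The functions $w_{jk}$ are continuous and have no zeros. With $b(x)=x_1x_2$, the parameter $s$ enters $\psi_j^*/\psi_j$ only through the factor $e^{-2\im sb}$. We shall derive finitely many identities on nonempty open sets in which the $\lambda_j$ cancel. Each has the form $\Phi e^{-2\im sp}=1$, where the continuous function $\Phi$ and the real polynomial $p$ do not depend on $s$. If $p\not\equiv0$, such an identity holds for only countably many $s$, and we discard these.

For $x\in M\cap(M-v_1)\cap(M-v_2)$, \eqref{ratio} gives
\[
w_{10}(x)\,w_{21}(x+v_1)\,w_{02}(x+v_2)=1 .
\]
Here $p=(\epsilon_1-\epsilon_2)b(x)+(\epsilon_2-\epsilon_0)b(x+v_1)+(\epsilon_0-\epsilon_1)b(x+v_2)$. Its gradient is $\nabla b\big((\epsilon_2-\epsilon_0)v_1+(\epsilon_0-\epsilon_1)v_2\big)$, which is nonzero unless $\epsilon_0=\epsilon_1=\epsilon_2$. If all three equal $1$, the probe cancels, and the identity says that \eqref{hex} fails for every $y=-x$. So all three are $0$. By (O2) there is then a character $\chi$ of $\Lambda$ with
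\begin{equation}\label{char}
u_n(x)/u_n(x+q)\to\chi(q)\quad\text{for almost every }x\in M\cap(M-q),\quad q\in\Lambda .
\end{equation}

Now let $(j,k)$ be wide with $\epsilon_j\ne\epsilon_k$. Write $w=w_{jk}$, $U=U_{jk}$ and $\gamma=\gamma_{jk}$, with linear part $A$. The polynomial $\tilde b=\epsilon_jb-\epsilon_kb\circ\gamma$ has a nondegenerate quadratic part. Note that for an open full set $O$, the vectors $q\in\Lambda$ with $O\cap(O-q)\ne\emptyset$ generate $\Lambda$, because the plane is connected.

If $A=I$, take such a $q\ne0$ for $O=U$. By \eqref{ratio} and \eqref{char}, $w(x+q)=w(x)$ on $U\cap(U-q)$. Here $p=\tilde b(\cdot+q)-\tilde b\not\equiv0$.

If $A\ne I$, take such a $q$ for $O=\gamma(U\cap(U-v_1))$, and put $v=A^{-1}q$. By \eqref{ratio} and \eqref{char},
\[
w(x)\,w(x+v_1+v)=w(x+v_1)\,w(x+v)
\]
on a nonempty open set. Here $p$ is the constant $\partial_{v_1}\partial_v\tilde b$. It is nonzero for some choice of $q$, since the available $v$ span the plane. So $\epsilon_j=\epsilon_k$ for all wide pairs, which proves (a).

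In case (b), \eqref{ratio} shows that $w_{jk}$ is constant on every nonempty $U_{jk}$. If $\epsilon_j\ne\epsilon_k$, the identity $w_{jk}(x)/w_{jk}(x')=1$ has $p=\tilde b(x)-\tilde b(x')\not\equiv0$. So $\epsilon_j=\epsilon_k$ for all overlapping pairs, and (b) follows from (a) and (O1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Discard the values of $s$ in Lemma \ref{lem:twin}, and those for which some $\psi_j$ is not regular (Remark \ref{rmk:astig}). For a $K$-estimate put $u=\nu/\mu$ and $h=g/f$. Then $|h|$ is bounded above and below by positive constants. Theorem \ref{thm:exit} gives $|\lambda_j|=1$ and $\epsilon_j\in\{0,1\}$ with
\begin{equation}\label{near}
\|u\cdot(h\circ\gamma_j)-\lambda_j(\psi_j^*/\psi_j)^{\epsilon_j}\|_{L^2(M)}\le C\Res(\nu,g).
\end{equation}
We shall also use the identity
\[
\lambda_0\,h\circ\gamma_j-\lambda_jh=(\lambda_0-uh)\,h\circ\gamma_j+\big(u\cdot(h\circ\gamma_j)-\lambda_j\big)h .
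\]
It shows that
\begin{equation}\label{defect}
\|\lambda_0\,h\circ\gamma_j-\lambda_jh\|_{L^2(M)}\le C\Res(\nu,g)\qquad\text{if }\epsilon_0=\epsilon_j=0 .
\end{equation}

{\bf (I).} An estimate of the stated form changes each exit wave by a constant phase, so its residual is zero. Conversely, let the residual be zero. Lemma \ref{lem:twin}(a), applied to constant sequences, gives $\epsilon_j=0$ on the core. By \eqref{defect} and Theorem \ref{thm:gap}(I) for the core, $h$ agrees on $M$ with an eigenfunction of the group of the core. By (O3) this is an eigenfunction of $\Gamma$. Since $u=\lambda_0/h$ on $M$, Lemma \ref{lem:twin}(b) gives $\epsilon_j=0$ for all $j$. Now \eqref{defect} and Theorem \ref{thm:gap}(I) for the whole scan give the claim.

{\bf (II).} We claim that there is $r_0>0$ such that all $\epsilon_j$ in \eqref{near} vanish when $\Res\le r_0$. Otherwise there are $K$-estimates with $\Res\to0$ and a fixed nonzero pattern $(\epsilon_j)$. Along a subsequence, the corresponding $u_n,h_n$ satisfy \eqref{limit}. By Lemma \ref{lem:twin}(a), $\epsilon_j=0$ on the core. The group of the core is not solvable, since the closure of a solvable group is solvable. So \eqref{defect} and Theorem \ref{thm:gap}(II) for the core show that a subsequence of $h_n$ converges almost everywhere on $M$ to a constant $c\ne0$. Then $u_n\to\lambda_0/c$, and Lemma \ref{lem:twin}(b) gives a contradiction.

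For $\Res\le r_0$ we thus have $D(h)\le C\Res$. By Theorem \ref{thm:gap}(II), $\|h-c\|_{L^2(\Omega)}\le C\Res$ for some $c$. After decreasing $r_0$, $|c|$ is bounded below. Since
\[
u-\frac{\lambda_0}c=\frac{uh-\lambda_0}h+\frac{\lambda_0(c-h)}{ch},
\]
also $\|u-\lambda_0/c\|_{L^2(M)}\le C\Res$. This proves \eqref{lip} for $\Res\le r_0$. For $\Res>r_0$ it holds with $c=\lambda=1$, because $g$ is bounded and $\|\nu\|_2\le K\|\nu g\|_2\le C(1+\Res)$.
\end{proof}

In the corollaries below $\mu$ and $f$ are as in Theorem \ref{thm:main}, with $s$ not exceptional, and $K^{-1}\le|f|\le K$. The first combines Theorems \ref{thm:no} and \ref{thm:main}.

\begin{cor}\label{cor:iff}
For a well overlapped scan the following are equivalent.
\begin{itemize}
\item[(a)] $\Res(\nu_n,g_n)\to0$ implies $\RE(g_n)\to0$, for all sequences of $K$-estimates.
\item[(b)] The Lipschitz bound \eqref{lip} holds for all $K$-estimates.
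\item[(c)] $\Gamma$ is not solvable.
\end{itemize}
\end{cor}

\begin{cor}
For all sufficiently small tilt angles $\alpha>0$, the bound \eqref{lip} holds for the scans of Example \ref{ex:tilt}, including the one with five exposures. It fails for every scan that consists of translations and one further pose.
\end{cor}

\begin{cor}\label{cor:trans}
For a well overlapped scan by translations, constant factors and the affine phase are the only exact ambiguities (for all $K$) if and only if the shifts generate a dense subgroup of $\R^2$. In particular this uniqueness holds for the concentric circle and Fermat spiral scans of Example \ref{ex:spiral}, although property {\rm(a)} of Corollary \ref{cor:iff} fails for them.
\end{cor}
\begin{proof}
An eigenfunction in Theorem \ref{thm:main}(I) has a Fourier series as in Section \ref{sec:split}. Any two of its frequencies satisfy $(\xi-\tilde\xi)\cdot\Gamma\subset2\pi\Z$. If $\Gamma$ is dense they coincide, so $H=ce^{\im\xi\cdot x}$. If $\Gamma$ is not dense, there is $w\ne0$ with $w\cdot\Gamma\subset2\pi\Z$, and $H=\exp(\im\cos w\cdot x)$ is a further ambiguity.
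\end{proof}

For the raster scan of Example \ref{ex:raster}, the eigenfunctions are the periodic functions times an affine phase. This is the continuum form of the classification in \cite{F}, obtained here directly from the intensities.

\section{Conclusions}\label{sec:con}

The raster grid pathology has an exact form and an approximate form. The exact form consists of the eigenfunctions of the group of the scan, and irregular positions remove it. The approximate form is present whenever the group is solvable, so no choice of finitely many positions removes it. For well overlapped scans, and for probes and objects as in Theorem \ref{thm:main}, it disappears as soon as the group is not solvable. Blind ptychography is then Lipschitz stable with no limit on the resolution.

The positive results use a square aperture with a hard edge, and the model of a tilted object neglects propagation across the tilt. The constant in Theorem \ref{thm:gap} is controlled by the geometric quantity $\kappa$, but the constants in Theorems \ref{thm:exit} and \ref{thm:main} come from compactness arguments and are not explicit. We have not treated circular or soft apertures. Nor have we determined the resolution at which the instability of a given spiral scan becomes significant; Remark \ref{rmk:scale} gives a bound in one direction only.

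\end{document}
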